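\documentclass[aps,pra,onecolumn,notitlepage,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\bt}{\bar\theta}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}

\begin{document}

\title{An Entropy Power Inequality for Qudits of Large Prime Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least entropy of the Bu--Gu--Jaffe convolution $\rho\boxtimes\sigma$ of two $n$-qudit states with given entropies, where the local dimension $d$ is an odd prime. Suppose that one of the two input entropies lies at distance $K>0$ from the integer multiples of $\log d$. We prove that
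\[
H(\rho\boxtimes\sigma)\ge \tfrac12\log\left(e^{2H(\rho)}+e^{2H(\sigma)}\right)-CK^{-c},
\]
with absolute constants $C,c>0$. The bound holds for every $n$ and every positive, invertible convolution, including the discrete beam splitter and amplifier. Since $K\le\frac12\log d$, it is informative only for large $d$. Diagonal states built from rounded Gaussians match the bound as $K\to\infty$, so it determines the constrained minimum output entropy in that limit. In particular, if convolution raises the average entropy by less than $\frac12\log2-\epsilon$, then both input entropies lie within $O(\log(1/\epsilon))$ of the entropy of a minimal stabilizer-projection state. The proof detects the entropy gain by measuring a single Weyl operator.
\end{abstract}

\maketitle

\section{Introduction}

The entropy power inequality of Shannon and Stam \cite{Shannon,Stam} says that the quantity $e^{2h}$, where $h$ is the differential entropy, is superadditive for independent real random variables. It has a counterpart in continuous-variable (CV) quantum systems. If two independent $n$-mode states meet at a beam splitter of transmissivity $\lambda$, then
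\begin{equation}\label{eq:CV}
e^{H(\rho\boxtimes_\lambda\sigma)/n}\ge\lambda e^{H(\rho)/n}+(1-\lambda)e^{H(\sigma)/n}.
\end{equation}
K\"onig and Smith proved this for $\lambda=1/2$ \cite{KS}. De Palma, Mari, and Giovannetti proved it for all $\lambda$, along with a version for amplifiers \cite{DMG}.

Bu, Gu, and Jaffe constructed a convolution $\boxtimes$ for discrete-variable (DV) systems of $n$ qudits with odd prime dimension $d$ \cite{BGJ,BGJb}. They compare the CV and DV theories in two tables. The DV entry opposite \eqref{eq:CV} is
\begin{equation}\label{eq:max}
H(\rho\boxtimes\sigma)\ge\max\{H(\rho),H(\sigma)\},
\end{equation}
together with its R\'enyi versions. Here the input with the smaller entropy contributes nothing. This cannot be improved in general. The minimal stabilizer-projection states (MSPS), which are the limits in their central limit theorem, can be convolved with no gain in entropy.

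However, the entropy of an MSPS is always one of the numbers $0,\log d,\dots,n\log d$. So one may ask, ``how much entropy must convolution produce when the input entropy lies between two of these levels?'' We answer this question for entropies far from every level. There the entropy powers add, with the exponent $2$ of a single classical real variable. Neither the number of qudits nor the parameters of the convolution appear in the answer.

\subsection{Summary of Main Results}

Throughout, $d$ is an odd prime and the convolution has a positive and invertible parameter matrix. The inputs are arbitrary $n$-qudit states, and each may be entangled across its qudits. We state and explain the results in the main text, and give the proofs in the appendices.

\begin{enumerate}
\item We define the \emph{marginal gap} $\kappa(\rho)$, which vanishes exactly for MSPS. Theorem~\ref{thm:marg} gives an explicit inequality for all states. Its symmetric case is
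\[
H(\rho\boxtimes\sigma)\ge\tfrac12H(\rho)+\tfrac12H(\sigma)+\tfrac12\log2-8e^{-\kappa(\rho)/8}.
\]

\item We define the \emph{entropy offset} $K(\rho)$ as the distance from $H(\rho)$ to the nearest multiple of $\log d$. Theorem~\ref{thm:inv} shows that a large offset forces a large marginal gap, provided the output entropy exceeds both input entropies by a bounded amount. This is the main step.

\item Theorem~\ref{thm:EPI} is the entropy power inequality. Its error tends to zero as the offset of either input grows, uniformly in $d$, $n$, and the convolution. Theorem~\ref{thm:min} gives a matching upper bound on the minimum output entropy in the same limit.

\item We deduce that a gain of less than half a bit confines the entropy to a neighborhood of the levels of the MSPS (Corollary~\ref{cor:quant}). For states of large offset we also obtain a rate for the first steps of the second law for quantum convolution (Corollary~\ref{cor:second}).
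\end{enumerate}

Both $\kappa$ and $K$ are at most $\frac12\log d$. Our results therefore concern large local dimension, and they do not improve \eqref{eq:max} for qutrits or other small $d$. We make no attempt to optimize the error terms.

Earlier work on $\boxtimes$ identified the cases of equality in \eqref{eq:max} \cite{BGJb}, and introduced a quantum Ruzsa divergence and doubling constant \cite{BGJc}. Goodarzi recently proved submodularity and Pl\"unnecke--Ruzsa inequalities \cite{Goodarzi}, which compare the entropy gains of different convolutions with one another. We know of no earlier bound that improves \eqref{eq:max} in terms of the two input entropies alone. The qudit entropy power inequalities of Audenaert, Datta, and Ozols \cite{ADO} concern the partial swap, which is a different operation.

Discrete entropy power inequalities have a longer history in classical probability. Tao found the asymptotic gain $\frac12\log 2$ for identically distributed variables of large entropy in a torsion-free group \cite{Tao}. Other bounds appear in \cite{HAT,MWW}. Gavalakis, Goh, and Kontoyiannis extended Tao's theorem to $\Z_d$, for entropies far from $0$ and $\log d$ \cite{GGK}, and Wang removed the assumption of equal distributions \cite{Wang}. These groups have no finite subgroups other than the trivial ones.

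Wang also showed that distance from the two extreme entropies does not suffice in $\Z_d^2$ \cite[\S5]{Wang}. His example has entropy $\log d+o(1)$. Restricted to diagonal states, Theorem~\ref{thm:EPI} is an inequality on $\Z_d^n$, and it shows that every such example must have entropy near a multiple of $\log d$.

\section{Preliminaries}

Logarithms are natural. We write $H$ for the von Neumann and Shannon entropies, $h$ for differential entropy, and $h_2$ for the binary entropy function. The constants implied by $O(\cdot)$ are absolute.

Let $\xi=e^{2\pi i/d}$, and let $V=\Z_d^n\times\Z_d^n$ be the phase space. With $\mathsf X|j\rangle=|j+1\rangle$ and $\mathsf Z|j\rangle=\xi^j|j\rangle$, the Weyl operator at $x=(\vec p,\vec q)$ is $w(x)=\bigotimes_{i}\xi^{-2^{-1}p_iq_i}\mathsf Z^{p_i}\mathsf X^{q_i}$. One has
\[
w(kx)=w(x)^k,\qquad w(x)w(y)w(x)^\dag=\xi^{[x,y]}w(y),
\]
where $[\cdot,\cdot]$ is the standard symplectic form on $V$. The characteristic function $\Xi_\rho(x)=\Tr[\rho\,w(-x)]$ of a state satisfies $|\Xi_\rho|\le1$ and
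\begin{equation}\label{eq:pars}
\rho=d^{-n}\sum_{x}\Xi_\rho(x)w(x),\qquad \sum_x|\Xi_\rho(x)|^2=d^n\Tr[\rho^2].
\end{equation}
An MSPS is the normalized projection onto a joint eigenspace of a set of commuting Weyl operators. The mean state $\mathcal M(\rho)$ is obtained by setting to zero every value of $\Xi_\rho$ of modulus less than one. It is always an MSPS \cite{BGJ}.

\begin{Def}[\bf Convolution \cite{BGJ}]
Let $G=[g_{00},g_{01};g_{10},g_{11}]$ be an invertible matrix over $\Z_d$ that is positive, meaning that no entry vanishes. Put $\alpha=g_{11}/\det G$ and $\beta=-g_{10}/\det G$. Let $U$ be the unitary
\[
U|\vec i,\vec j\rangle=\big|\alpha\vec i+\beta\vec j,\ (-g_{01}\vec i+g_{00}\vec j)/\det G\big\rangle .
\]
Then $\rho\boxtimes\sigma=\Tr_2[U(\rho\otimes\sigma)U^\dag]$, where the second system is traced out.
\end{Def}

The discrete beam splitter and amplifier with nonzero parameters are special cases. The convolution-multiplication duality of \cite{BGJ} reads
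\begin{equation}\label{eq:dual}
\Xi_{\rho\boxtimes\sigma}(x)=\Xi_\rho(Ax)\,\Xi_\sigma(Bx),
\end{equation}
with the invertible linear maps $A(\vec p,\vec q)=(\alpha\vec p,g_{00}\vec q)$ and $B(\vec p,\vec q)=(\beta\vec p,g_{01}\vec q)$. Hence fixing either input gives a unital channel in the other, which implies \eqref{eq:max}. Our lower bounds use only these properties. They are symmetric in the two inputs, so we may exchange the roles of $\rho$ and $\sigma$ in any argument.

For $\theta\in[0,1]$ put $\bt=\min\{\theta,1-\theta\}$. We measure the entropy gain in two ways:
\begin{align*}
\Gamma_\theta(\rho,\sigma)&=H(\rho\boxtimes\sigma)-\theta H(\rho)-(1-\theta)H(\sigma),\\
L(\rho,\sigma)&=H(\rho\boxtimes\sigma)-\min\{H(\rho),H(\sigma)\}.
\end{align*}
By \eqref{eq:max},
\begin{equation}\label{eq:GL}
\Gamma_\theta(\rho,\sigma)\ge\bt L(\rho,\sigma),\qquad L(\rho,\sigma)\ge|H(\rho)-H(\sigma)|.
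\end{equation}
The same definitions and inequalities apply to probability distributions on $\Z_d$, with the usual convolution $*$. For states and for distributions we also use the mixing bounds
\begin{equation}\label{eq:mix}
\sum_ip_iH(\rho_i)\le H\Big(\sum_ip_i\rho_i\Big)\le\sum_ip_iH(\rho_i)+H(p).
\end{equation}

\section{Weyl marginals}\label{sec:marg}

In this section we compare a quantum convolution with the classical convolutions that one sees by measuring one Weyl operator.

\begin{Def}[\bf Weyl marginal and marginal gap]
For $y\in V\setminus\{0\}$, the Weyl marginal $\mu^\rho_y(j)$ is the probability of the outcome $\xi^j$ when $w(y)$ is measured in the state $\rho$. Equivalently, $\sum_j\mu^\rho_y(j)\xi^{-kj}=\Xi_\rho(ky)$ for all $k\in\Z_d$. The marginal gap is
\[
\kappa(\rho)=\max_{y\ne0}\ \min\big\{H(\mu_y^\rho),\ \log d-H(\mu_y^\rho)\big\}.
\]
\end{Def}

If $\kappa(\rho)=0$, then every marginal is a point mass or is uniform. In that case $|\Xi_\rho|$ takes only the values $0$ and $1$, so $\rho=\mathcal M(\rho)$. Conversely, for an MSPS the function $|\Xi_\rho|$ is the indicator of a subspace, so $\kappa(\rho)=0$. Thus $\kappa$ vanishes on the same states as the magic gap of \cite{BGJ}.

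\begin{prop}[\bf Measurement reduces the gain]\label{prop:meas}
Let $y\ne0$, $\mu=\mu^\rho_{Ay}$, and $\nu=\mu^\sigma_{By}$. Then $\mu_y^{\rho\boxtimes\sigma}=\mu*\nu$, and
\begin{equation}\label{eq:meas}
H(\rho\boxtimes\sigma)-H(\rho)\ge H(\mu*\nu)-H(\mu),\qquad
H(\rho\boxtimes\sigma)-H(\sigma)\ge H(\mu*\nu)-H(\nu).
\end{equation}
Moreover, $|\kappa(\rho)-\kappa(\sigma)|\le L(\rho,\sigma)$.
\end{prop}

This is a quantum form of the fact that homomorphisms contract the entropic Ruzsa distance \cite[Proposition 1.4]{GMT}. We combine it with the following classical estimate.

\begin{prop}[\bf One classical digit]\label{prop:class}
Let $\mu,\nu$ be probability distributions on $\Z_d$, and let $\kappa=\min\{H(\mu),\log d-H(\mu)\}$. For every $\theta\in[0,1]$,
\[
\Gamma_\theta(\mu,\nu)\ge\tfrac12h_2(\theta)-8e^{-\bt\kappa/4}.
\]
\end{prop}

Wang proved the case $\theta=1/2$ with an error of order $(\log\kappa)/\kappa$ \cite{Wang}. We need all weights, so we include a proof. Like his, it uses rearrangement \cite{Pollard,Lev,MWW} and splits off the atypical parts of each distribution.

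Now choose $y$ so that $Ay$ attains the maximum in the definition of $\kappa(\rho)$. By \eqref{eq:meas}, $\Gamma_\theta(\rho,\sigma)\ge\Gamma_\theta(\mu,\nu)$. The two propositions therefore give the following result.

\begin{thm}[\bf Entropy gain via marginal gap]\label{thm:marg}
For all $n$-qudit states $\rho,\sigma$ and every $\theta\in[0,1]$,
\[
H(\rho\boxtimes\sigma)\ge\theta H(\rho)+(1-\theta)H(\sigma)+\tfrac12h_2(\theta)-8e^{-\bt\kappa(\rho)/4}.
\]
\end{thm}

\section{Entropy offset}\label{sec:offset}

An entropy power inequality should depend only on the entropies of the inputs. So we want to replace the marginal gap by the following quantity.

\begin{Def}[\bf Entropy offset]
For a real number $u$, let $\|u\|_d=\min_{k\in\Z}|u-k\log d|$. The entropy offset of a state is $K(\rho)=\|H(\rho)\|_d$.
\end{Def}

A large offset does not by itself give a large marginal gap. For example, take $\rho=\rho_0^{\otimes n}$ with $\rho_0=(I-\proj0)/(d-1)$. Each Weyl marginal is the law of a sum of independent variables, one of which has entropy at least $H(\rho_0)=\log(d-1)$. So $\kappa(\rho)\le\log\frac d{d-1}$, while a suitable $n$ makes $K(\rho)$ close to $\frac12\log d$. The next theorem says that such a state has a large gain $L(\rho,\sigma)$ with every $\sigma$.

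\begin{thm}[\bf Offset and marginal gap]\label{thm:inv}
There is an absolute constant $C_0>0$ such that, for all $n$-qudit states $\rho$ and $\sigma$,
\[
K(\rho)\le e^{C_0(L(\rho,\sigma)+1)}\,\big(\kappa(\rho)+1\big).
\]
\end{thm}

The proof has three steps. We first replace both inputs by normalized projections. We then construct a subset $S$ of phase space with small sumset and with about $d^ne^{H(\rho)}$ elements. Its linear images inherit the property of the Weyl marginals, that each has either low or nearly maximal entropy. Finally, we show that this forces $S$ to have nearly the size of a subspace. The last step is the following statement.

\begin{prop}[\bf Sets without intermediate marginals]\label{prop:sets}
Let $S$ be a nonempty subset of a finite vector space over $\Z_d$, with $|S+S|\le M|S|$ and $M\ge2$. Let $Y$ be uniform on $S$, and let $\kappa_0\ge1$. Suppose that every linear functional $\ell$ satisfies
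\[
H(\ell(Y))<\kappa_0\quad\text{or}\quad H(\ell(Y))>\log d-\kappa_0 .
\]
Then $\big\|\log|S|\big\|_d=O(M^5\kappa_0)$.
\end{prop}

\section{The entropy power inequality}\label{sec:EPI}

Theorems~\ref{thm:marg} and \ref{thm:inv} lead to our main result.

\begin{thm}[\bf Entropy power inequality]\label{thm:EPI}
There are absolute constants $C,c>0$ with the following property. Let $d$ be an odd prime, let $G$ be positive and invertible, and let $\rho,\sigma$ be $n$-qudit states with $K=\max\{K(\rho),K(\sigma)\}>0$. Then
\begin{equation}\label{eq:EPI}
H(\rho\boxtimes\sigma)\ge\tfrac12\log\left(e^{2H(\rho)}+e^{2H(\sigma)}\right)-CK^{-c}.
\end{equation}
Moreover, for each $\theta\in(0,1)$ there is $c_\theta>0$, depending only on $\theta$, such that
\begin{equation}\label{eq:lin}
H(\rho\boxtimes\sigma)\ge\theta H(\rho)+(1-\theta)H(\sigma)+\tfrac12h_2(\theta)-10e^{-c_\theta K}.
\end{equation}
\end{thm}

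For one qudit, a large offset just means that the entropy is far from both $0$ and $\log d$.

Bu, Gu, and Jaffe showed that the unconstrained minimum of $H(\rho\boxtimes\sigma)$ is attained by pure stabilizer states \cite{BGJ}. For $H_1,H_2\in[0,n\log d]$, consider the constrained minimum
\[
H_{\min}(H_1,H_2)=\min\{H(\rho\boxtimes\sigma):\ H(\rho)=H_1,\ H(\sigma)=H_2\}.
\]

\begin{thm}[\bf Constrained minimum output entropy]\label{thm:min}
Let $K=\max\{\|H_1\|_d,\|H_2\|_d\}$. If $K$ exceeds an absolute constant, then
\[
H_{\min}(H_1,H_2)=\tfrac12\log\left(e^{2H_1}+e^{2H_2}\right)+O(K^{-c}),
\]
and states diagonal in the computational basis attain this value up to the same error. If instead $\max\{H_1,H_2\}$ is a multiple of $\log d$, then $H_{\min}(H_1,H_2)=\max\{H_1,H_2\}$.
\end{thm}

So the main term of \eqref{eq:EPI} is optimal, and a hypothesis on the offset is necessary. Diagonal states are mixtures of product stabilizer states. At large offset, therefore, neither magic nor entanglement within the inputs can lower the minimum by more than $O(K^{-c})$. Table~\ref{tab} compares the different settings.

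\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|}
\hline
Setting & Inequality for the output entropy $H$ & Source\\
\hline
One real variable & $e^{2H}\ge e^{2H_1}+e^{2H_2}$ & \cite{Shannon,Stam}\\
CV beam splitter, $n$ modes & $e^{H/n}\ge\lambda e^{H_1/n}+(1-\lambda)e^{H_2/n}$ & \cite{KS,DMG}\\
DV convolution, all states & $H\ge\max\{H_1,H_2\}$ & \cite{BGJ}\\
DV convolution, offset $K\to\infty$ & $e^{2H}\ge(1-o(1))(e^{2H_1}+e^{2H_2})$ & Theorem~\ref{thm:EPI}\\
\hline
\end{tabular}
\caption{\label{tab}Lower bounds on the output entropy for input entropies $H_1,H_2$. The first row refers to differential entropy.}
\end{table}

Taking $\theta=1/2$ in \eqref{eq:lin} gives an inverse statement.

\begin{cor}[\bf Gains below half a bit]\label{cor:quant}
If $\epsilon>0$ and $H(\rho\boxtimes\sigma)\le\frac12H(\rho)+\frac12H(\sigma)+\frac12\log2-\epsilon$, then $H(\rho)$ and $H(\sigma)$ each lie within $c_{1/2}^{-1}\log(10/\epsilon)$ of an integer multiple of $\log d$.
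\end{cor}

The width of this window does not depend on $d$ or $n$. By Theorem~\ref{thm:min}, no such statement holds with a threshold larger than $\frac12\log2$.

Next let $\boxtimes^0\rho=\rho$ and $\boxtimes^{N+1}\rho=(\boxtimes^N\rho)\boxtimes\rho$. The second law of \cite{BGJ} says that $H(\boxtimes^N\rho)$ does not decrease with $N$. Since \eqref{eq:EPI} needs a large offset for only one input, it can be iterated.

\begin{cor}[\bf Second law with a rate]\label{cor:second}
If $K(\rho)>0$, then for every $N\ge0$,
\[
H(\boxtimes^N\rho)\ge H(\rho)+\tfrac12\log(N+1)-CN\,K(\rho)^{-c}.
\]
\end{cor}

So while $N$ is small compared with $K(\rho)^c$, the entropy grows, up to a small error, at least as fast as that of a sum of real Gaussians.

\section{Some open problems}

\begin{enumerate}
\item For one qudit, is $H_{\min}(H_1,H_2)$ attained exactly by diagonal states? A natural route is a quantum version of Pollard's theorem. Is $\Tr[R\,(P\boxtimes Q)]$, over projections $P,Q,R$ of given ranks, maximized by diagonal projections?

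\item What is $H_{\min}$ for a fixed small prime $d$ and many qudits?

\item Can the error in \eqref{eq:EPI} be made exponentially small in $K$, as it is in \eqref{eq:lin} for each fixed $\theta$?

\item The near-optimal inputs in Theorem~\ref{thm:min} are dilated to fit $G$. What is the least gain $H(\rho\boxtimes\rho)-H(\rho)$ at large offset, for identical inputs to an unbalanced beam splitter?

\item The bound \eqref{eq:max} holds for all R\'enyi entropies. What is the R\'enyi version of Theorem~\ref{thm:EPI}?
\end{enumerate}

\appendix

\section{Classical tools}

Besides standard properties of entropy, we use four published theorems. We write $u_S$ for the uniform distribution on a finite set $S$, and $jS$ for the $j$-fold sumset. Norms and convolutions on finite groups refer to counting measure.

\begin{enumerate}
\item \emph{Shannon--Stam} \cite{Shannon,Stam}. If $f,g$ are bounded, compactly supported probability densities on $\mathbb R$, then $e^{2h(f*g)}\ge e^{2h(f)}+e^{2h(g)}$. By the weighted arithmetic-geometric mean inequality, this gives
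\begin{equation}\label{eq:SS}
h(f*g)\ge\theta h(f)+(1-\theta)h(g)+\tfrac12h_2(\theta).
\end{equation}

\item \emph{Pollard} \cite{Pollard}. Let $E,F\subset\Z_d$ with $d$ prime. For every integer $0\le k\le\min\{|E|,|F|\}$,
\[
\sum_z\min\{k,(1_E*1_F)(z)\}\ge k\min\{d,|E|+|F|-k\}.
\]

\item \emph{Pl\"unnecke--Ruzsa} \cite[Chapter 6]{TV}. If $S$ is a finite subset of an abelian group and $|S+S|\le M|S|$, then $|iS-jS|\le M^{i+j}|S|$ for all $i,j\ge1$.

\item \emph{Balog--Szemer\'edi--Gowers} \cite[\S2.5]{TV}. Let $E$ be a finite nonempty subset of an abelian group, with $\|1_E*1_E\|_2^2\ge|E|^3/M$ and $M\ge2$. Then some $S\subset E$ satisfies $|S|\ge M^{-O(1)}|E|$ and $|S+S|\le M^{O(1)}|S|$.
\end{enumerate}

\section{Proofs for Section \ref{sec:marg}}

\begin{proof}[Proof of Proposition~\ref{prop:meas}]
The identity $\mu_y^{\rho\boxtimes\sigma}=\mu*\nu$ is \eqref{eq:dual} restricted to the line $\Z_dy$.

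The spectral projections $\Pi_j=\frac1d\sum_k\xi^{-jk}w(ky)$ of $w(y)$ each have rank $d^{n-1}$. For a state $\omega$, define
\[
\mathcal R_y(\omega)=d^{1-n}\sum_j\mu_y^\omega(j)\Pi_j=d^{-n}\sum_{k\in\Z_d}\Xi_\omega(ky)w(ky).
\]
The first expression shows that the relative entropy is
\begin{equation}\label{eq:rel}
D(\omega\|\mathcal R_y(\omega))=H(\mu_y^\omega)+(n-1)\log d-H(\omega).
\end{equation}
The second shows that $\mathcal R_y$ restricts the characteristic function to the line $\Z_dy$. So \eqref{eq:dual} gives $\mathcal R_{Ay}(\rho)\boxtimes\sigma=\mathcal R_y(\rho\boxtimes\sigma)$. By data processing for the channel $\omega\mapsto\omega\boxtimes\sigma$,
\[
D\big(\rho\boxtimes\sigma\,\|\,\mathcal R_y(\rho\boxtimes\sigma)\big)\le D\big(\rho\,\|\,\mathcal R_{Ay}(\rho)\big).
\]
With \eqref{eq:rel}, this is the first inequality in \eqref{eq:meas}. The second follows by symmetry.

Since $H(\mu*\nu)\ge\max\{H(\mu),H(\nu)\}$, these inequalities imply $|H(\mu)-H(\nu)|\le L(\rho,\sigma)$. As $y$ ranges over $V\setminus\{0\}$, so do $Ay$ and $By$. Hence $|\kappa(\rho)-\kappa(\sigma)|\le L(\rho,\sigma)$.
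\end{proof}

Every distribution on $\Z_d$ is a mixture of the uniform distributions on its superlevel sets, and these sets are nested. For a real number $m\ge2$, call a distribution \emph{$m$-regular} if it is a mixture of uniform distributions on nested sets whose sizes all lie in $[m,d/2]$.

\begin{lem}\label{lem:reg}
If $\mu$ and $\nu$ are $m$-regular, then $\Gamma_\theta(\mu,\nu)\ge\frac12h_2(\theta)+\log(1-1/m)$.
\end{lem}

\begin{proof}
Put $\gamma=1-1/m$, and let $v_a$ be the uniform density on $[-a/2,a/2]$. First take sets $E,F\subset\Z_d$ of sizes $a,b\in[m,d/2]$, say with $a\ge b$. For integers $0\le k\le b$, Pollard's theorem gives
\[
\sum_z\big((1_E*1_F)(z)-k\big)_+\le(a-k)(b-k).
\]
The left side is affine in $k$ between consecutive integers. So the bound extends to real $k\in[0,b]$ if we add $\{k\}(1-\{k\})$ on the right, where $\{k\}$ is the fractional part.

This extra term is at most $k(b-k)/b$. That is immediate on $[0,1]$ and on $[b-1,b]$, and in between $k(b-k)/b\ge1/2$. Put $k=abs$ with $0\le s\le1/a$, and divide by $ab$. Since $b-1\ge\gamma b$, we get
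\[
\sum_z\big((u_E*u_F)(z)-s\big)_+\le(1-as)\big(1-(b-1)s\big)\le(1-\gamma as)(1-\gamma bs)=\int(\phi-s)_+ ,
\]
where $\phi=v_{\gamma a}*v_{\gamma b}$ is a trapezoidal density. For $s>1/a$ the sum on the left vanishes, so it is at most $\int(\phi-s)_+$ for every $s\ge0$.

Let $T\subset\Z_d$ have $t$ elements, and take $s=\phi(t/2)$. Since $\phi$ is even and nonincreasing on $[0,\infty)$,
\begin{equation}\label{eq:top}
\sum_{z\in T}(u_E*u_F)(z)\le ts+\int(\phi-s)_+=\int_{-t/2}^{t/2}\phi .
\end{equation}

Now write $\mu=\sum_ip_iu_{E_i}$ and $\nu=\sum_jq_ju_{F_j}$ as in the definition of regularity. Put $f=\sum_ip_iv_{\gamma|E_i|}$ and $g=\sum_jq_jv_{\gamma|F_j|}$. Because the sets $E_i$ are nested, the density $\sum_ip_iv_{|E_i|}$ takes the same positive values as $\mu$, on sets of the same measure. So $h(f)=H(\mu)+\log\gamma$, and likewise $h(g)=H(\nu)+\log\gamma$.

Let $\psi$ be the even step density, nonincreasing on $[0,\infty)$, that assigns a set of length one to each of the $d$ values of $\mu*\nu$. Then $h(\psi)=H(\mu*\nu)$. Averaging \eqref{eq:top} gives
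\[
\int_{-t/2}^{t/2}\psi\le\int_{-t/2}^{t/2}f*g\qquad(t=0,1,\dots,d).
\]
The left side is affine in $t$ between integers and constant for $t\ge d$. The right side is concave and nondecreasing. So the inequality holds for all real $t\ge0$, which means that $f*g$ majorizes $\psi$. Hence $H(\mu*\nu)=h(\psi)\ge h(f*g)$, and \eqref{eq:SS} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Write $\Delta=\Gamma_\theta-\frac12h_2(\theta)$ and $\epsilon=e^{-\bt\kappa/4}$. We must show that $\Delta(\mu,\nu)\ge-8\epsilon$. If $\bt\kappa<4$, this follows from $\Gamma_\theta\ge0$. So assume $\bt\kappa\ge4$, and hence $\kappa\ge8$. Put $m=e^{\kappa/4}$ and $J=[\kappa/2,\log d-\kappa/2]$.

Group the superlevel sets of $\nu$ according to whether their size is below $m$, in $[m,d/2]$, or above $d/2$. This gives a mixture $\nu=p_-\nu_-+p_0\nu_0+p_+\nu_+$, in which terms of weight zero are omitted. Here $\nu_0$ is $m$-regular, $H(\nu_-)\le\kappa/4$, and $H(\nu_+)\ge\log(d/2)$.

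Since $H(\mu)\in J$, we have $|H(\mu)-H(\nu_\pm)|\ge\kappa/4$. By \eqref{eq:GL},
\[
\Delta(\mu,\nu_\pm)\ge b:=\bt\kappa/4-\tfrac12\log2 .
\]
Also $H(p)\le\sum_\pm p_\pm(1-\log p_\pm)$, because $-p_0\log p_0\le1-p_0$. The minimum of $x(b-1+\log x)$ over $x>0$ is $-e^{-b}=-\sqrt2\,\epsilon$. So \eqref{eq:mix} gives
\begin{equation}\label{eq:split}
\Delta(\mu,\nu)\ge p_0\Delta(\mu,\nu_0)+\sum_\pm p_\pm(b-1+\log p_\pm)\ge p_0\Delta(\mu,\nu_0)-3\epsilon .
\end{equation}

It remains to show that $\Delta(\mu,\nu_0)\ge-5\epsilon$. If $H(\nu_0)\notin J$, then $|H(\mu)-H(\nu_0)|\ge\kappa/2$, and \eqref{eq:GL} gives $\Delta(\mu,\nu_0)\ge0$.

Suppose that $H(\nu_0)\in J$. The only property of $\mu$ used in \eqref{eq:split} was $H(\mu)\in J$. So we may split $\mu$ in the same way, keeping $\nu_0$ fixed. Lemma~\ref{lem:reg} applies to $\nu_0$ and the regular part of $\mu$, and we obtain
\[
\Delta(\mu,\nu_0)\ge\log(1-1/m)-3\epsilon\ge-2/m-3\epsilon\ge-5\epsilon .\qedhere
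\]
\end{proof}

\section{Proofs for Section \ref{sec:offset}}

\subsection{Sets without intermediate marginals}

The lower bound below compares the polynomial growth of iterated sumsets with the decay of Fourier coefficients. Green and Ruzsa used this idea for sets with small sumset in \cite{GR}.

\begin{proof}[Proof of Proposition~\ref{prop:sets}]
If $\log d\le3\kappa_0$ the claim is trivial, so assume $d>e^{3\kappa_0}$. Denote the vector space by $V$, and put
\[
W=\{\ell\in V^*:H(\ell(Y))<\kappa_0\}.
\]
This set contains $0$ and is closed under scalar multiplication. If $\ell,\ell'\in W$, then $H((\ell+\ell')(Y))<2\kappa_0<\log d-\kappa_0$, so $\ell+\ell'\in W$ by hypothesis. Thus $W$ is a subspace. Let $V_0\subset V$ be its annihilator. Since $\log|V_0|$ is a multiple of $\log d$, it suffices to compare $|S|$ with $|V_0|$.

\emph{Upper bound on $|S|$.} Let $Y'$ be an independent copy of $Y$. For every $\ell\in W$,
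\[
\Pr[\ell(Y)=\ell(Y')]\ge e^{-H(\ell(Y))}>e^{-\kappa_0}.
\]
A uniformly random $\ell\in W$ vanishes at a given point outside $V_0$ with probability $1/d$. Also $\Pr[Y-Y'\in V_0]\le|V_0|/|S|$. Averaging over $\ell$ gives $e^{-\kappa_0}\le|V_0|/|S|+1/d$. Therefore
\begin{equation}\label{eq:Sup}
|S|\le2e^{\kappa_0}|V_0|.
\end{equation}

\emph{Fourier coefficients outside $W$.} Put $\eta=e^{-2\kappa_0-4}$ and $\hat u(\ell)=\E\,\xi^{\ell(Y)}$. We claim that $|\hat u(\ell)|\le1-\eta$ for $\ell\notin W$. Let $\varphi$ be an argument of $\hat u(\ell)$, and let $f(z)=1-\cos(2\pi z/d-\varphi)$. Then $\E f(\ell(Y))=1-|\hat u(\ell)|$.

We have $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$. The sum of a nonnegative unimodal function over points spaced $1/d$ apart is at most its maximum plus $d$ times its integral. Hence
\[
\sum_{z\in\Z_d}e^{-f(z)/\eta}\le1+d\sqrt{\pi\eta/8}\le2de^{-\kappa_0-2}\le de^{-\kappa_0-1}.
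\]
The Gibbs variational inequality now gives
\[
\eta^{-1}\big(1-|\hat u(\ell)|\big)\ge H(\ell(Y))-\log\sum_ze^{-f(z)/\eta}\ge1,
\]
which proves the claim.

\emph{Growth of sumsets.} We use Ruzsa's covering argument. Choose a maximal set $T\subset2S-S$ for which the translates $x+S$, $x\in T$, are disjoint. They lie in $3S-S$, so $|T|\le R:=M^4$ by the Pl\"unnecke--Ruzsa inequality. By maximality, $2S-S\subset T+S-S$. Induction gives $jS-S\subset(j-1)T+S-S$ for $j\ge2$. Since $|(j-1)T|\le j^{|T|}$ and $|S-S|\le M^2|S|$, we find
\[
|jS|\le M^2j^R|S|.
\]

\emph{Lower bound on $|S|$.} The $j$-fold convolution $u_S^{*j}$ is supported on $jS$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\frac1{|jS|}\le\|u_S^{*j}\|_2^2=\frac1{|V|}\sum_{\ell}|\hat u(\ell)|^{2j}\le\frac{|W|}{|V|}+\frac{(1-\eta)^{2j-2}}{|S|}.
\]
As $|W|/|V|=1/|V_0|$, it follows for $j\ge2$ that
\[
|S|/|V_0|\ge M^{-2}j^{-R}-e^{-\eta j}.
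\]
Take $j=\lceil(4R/\eta)^2\rceil$. Then $\eta j\ge4R\sqrt j\ge4R\log j\ge\log(2M^2j^R)$. So
\[
\log|V_0|-\log|S|\le\log(2M^2j^R)=O\big(M^4(\kappa_0+\log M)\big).
\]
Together with \eqref{eq:Sup}, this proves the proposition.
\end{proof}

\subsection{From states to projections}

Call a state \emph{flat} if it is a normalized projection. The next lemma is an operator version of an argument of Green, Manners, and Tao \cite[Lemma 3.1]{GMT}.

\begin{lem}\label{lem:flat}
Suppose that $\rho\boxtimes\sigma$ is invertible and $L(\rho,\sigma)\le L$, where $L\ge1$. Then some flat state $\rho'$ satisfies $L(\rho',\sigma)\le6L$.
\end{lem}

\begin{proof}
Let $\Phi(\omega)=\omega\boxtimes\sigma$, and define the Hermitian operator $T=-\Phi^\dag(\log\Phi(\rho))$. By positivity of relative entropy and \eqref{eq:max}, every state $\omega$ satisfies
\begin{equation}\label{eq:T}
\Tr[\omega T]\ge H(\omega\boxtimes\sigma)\ge\max\{H(\omega),H(\sigma)\}.
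\end{equation}
In particular $T\ge H(\sigma)I$. On the other hand, $\Tr[\rho T]=H(\rho\boxtimes\sigma)\le H(\sigma)+L$.

Let $P$ be the spectral projection of $T$ for the eigenvalues at most $H(\sigma)+2L$. Markov's inequality gives $p:=\Tr[\rho P]\ge1/2$. Put $r=\Tr[P]$ and $\rho'=P/r$. By \eqref{eq:T},
\begin{equation}\label{eq:flat1}
H(\rho'\boxtimes\sigma)\le H(\sigma)+2L.
\end{equation}

To bound $r$ from below, write $P\rho P=p\rho_1$ and $(I-P)\rho(I-P)=(1-p)\rho_2$ with states $\rho_1,\rho_2$. Pinching does not decrease entropy. So \eqref{eq:mix} and \eqref{eq:T} give
\[
H(\rho)\le\log2+p\log r+(1-p)\Tr[\rho_2T].
\]
Since $P$ commutes with $T$,
\[
H(\rho\boxtimes\sigma)=\Tr[\rho T]\ge pH(\sigma)+(1-p)\Tr[\rho_2T].
\]
Subtracting, we get $L\ge p(H(\sigma)-\log r)-\log2$. Hence $H(\sigma)-H(\rho')\le2L+2\log2\le4L$. With \eqref{eq:flat1}, this gives $L(\rho',\sigma)\le6L$.
\end{proof}

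\subsection{From projections to phase space}

For a state $\rho$, define a nonnegative function on $V$ by
\[
\pi_\rho(x)=d^{-n}\Tr[\rho\,w(x)\rho\,w(x)^\dag]=d^{-2n}\sum_y|\Xi_\rho(y)|^2\xi^{[x,y]}.
\]
Fourier inversion gives
\begin{equation}\label{eq:pihat}
\sum_x\pi_\rho(x)\xi^{-[x,y]}=|\Xi_\rho(y)|^2,
\end{equation}
so $\pi_\rho$ is a probability distribution. It is an operator convolution in the sense of Werner \cite{Werner}. For pure states it is used in stabilizer testing \cite{GNW}, where Arunachalam and Dutt combined it with the Balog--Szemer\'edi--Gowers theorem \cite{AD}.

\begin{lem}\label{lem:set}
Let $\rho,\sigma$ be flat states with $L(\rho,\sigma)\le L$, where $L\ge1$. Then there are a nonempty set $S\subset V$ and a number $\epsilon\ge e^{-O(L)}$ such that
\[
\pi_\rho\ge\epsilon u_S,\qquad|S+S|\le e^{O(L)}|S|,\qquad\log|S|=n\log d+H(\rho)+O(L).
\]
\end{lem}

\begin{proof}
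Let $r,s$ be the ranks of $\rho,\sigma$, and let $\tau=\rho\boxtimes\sigma$. We have $\Tr[\tau^2]\ge e^{-H(\tau)}$. By \eqref{eq:pars}, \eqref{eq:dual}, and H\"older's inequality,
\[
d^ne^{-H(\tau)}\le\sum_y|\Xi_\rho(Ay)|^2|\Xi_\sigma(By)|^2\le\Big(\sum_y|\Xi_\rho(y)|^8\Big)^{1/4}\Big(\sum_y|\Xi_\sigma(y)|^{8/3}\Big)^{3/4}.
\]
The last sum is at most $\sum_y|\Xi_\sigma(y)|^2=d^n/s$. The hypothesis gives $e^{4H(\tau)}\le e^{4L}rs^3$. Hence $\sum_y|\Xi_\rho(y)|^8\ge e^{-4L}d^n/r$.

Write $\pi=\pi_\rho$, $m=d^nr$, and $M=e^{4L}$. Since $\rho\le I/r$, and by \eqref{eq:pihat} and Parseval's identity,
\[
\pi\le\frac1m,\qquad\|\pi*\pi\|_2^2=d^{-2n}\sum_y|\Xi_\rho(y)|^8\ge\frac1{Mm}.
\]
Put $\delta=1/(16M)$ and $E=\{x:\pi(x)\ge\delta/m\}$, so that $|E|\le m/\delta$. Split $\pi=\pi_1+\pi_2$ with $\pi_1=\pi1_E$. Then $\|\pi_2\|_2^2\le\delta/m$. Since $\pi*\pi-\pi_1*\pi_1=\pi_2*\pi+\pi_1*\pi_2$, Young's inequality gives
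\[
\|\pi_1*\pi_1\|_2\ge(Mm)^{-1/2}-2(\delta/m)^{1/2}=\tfrac12(Mm)^{-1/2}.
\]
Now $1_E\ge m\pi_1$, so
\[
|E|^3\ge\|1_E*1_E\|_2^2\ge\frac{m^3}{4M}\ge\frac{\delta^3}{4M}|E|^3.
\]
Thus $\log|E|=\log m+O(L)$. The Balog--Szemer\'edi--Gowers theorem gives $S\subset E$ with $|S|\ge e^{-O(L)}|E|$ and $|S+S|\le e^{O(L)}|S|$. Take $\epsilon=\delta|S|/m$, and note that $\log m=n\log d+H(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
First let $\rho,\sigma$ be flat, with $L(\rho,\sigma)\le L$ and $L\ge1$. Take $S$ and $\epsilon$ from Lemma~\ref{lem:set}, let $Y$ be uniform on $S$, and write $\kappa=\kappa(\rho)$.

Every nonzero linear functional on $V$ has the form $\ell(x)=[x,y]$ with $y\ne0$. By \eqref{eq:pihat}, the image of $\pi_\rho$ under $\ell$ is the law of $X-X'$, where $X,X'$ are independent with law $\mu_y^\rho$. The distribution $\pi_\rho$ is a mixture in which $u_S$ has weight $\epsilon$. So \eqref{eq:mix} gives
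\[
\epsilon H(\ell(Y))\le H(X-X')\le\epsilon H(\ell(Y))+(1-\epsilon)\log d+\log2 .
\]
Also $H(X)\le H(X-X')\le2H(X)$.

By the definition of $\kappa$ there are two cases. If $H(X)\le\kappa$, then $H(\ell(Y))\le2\kappa/\epsilon$. If $H(X)\ge\log d-\kappa$, then $\log d-H(\ell(Y))\le(\kappa+\log2)/\epsilon$. Thus Proposition~\ref{prop:sets} applies with $\kappa_0=(2\kappa+1)/\epsilon$ and $M=e^{O(L)}$. We conclude that
\begin{equation}\label{eq:flatinv}
K(\rho)\le\big\|\log|S|\big\|_d+O(L)\le e^{O(L)}(\kappa(\rho)+1).
\end{equation}

Now let $\rho,\sigma$ be arbitrary, and put $L=L(\rho,\sigma)+1$. Mix $\sigma$ with a small multiple of the maximally mixed state, so that it becomes invertible and $L(\rho,\sigma)\le L$ still holds. Then $\omega\boxtimes\sigma$ is invertible for every state $\omega$, because the convolution is a unital channel in its second input.

Lemma~\ref{lem:flat} gives a flat state $\rho'$ with $L(\rho',\sigma)\le6L$. Applied to the second input, it then gives a flat state $\sigma'$ with $L(\rho',\sigma')\le36L$. Comparing both $\rho$ and $\rho'$ with $\sigma$, by \eqref{eq:GL} and Proposition~\ref{prop:meas}, we find
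\[
|H(\rho)-H(\rho')|\le7L,\qquad|\kappa(\rho)-\kappa(\rho')|\le7L.
\]
So \eqref{eq:flatinv}, applied to $(\rho',\sigma')$, yields
\[
K(\rho)\le7L+e^{O(L)}(\kappa(\rho)+7L+1)\le e^{O(L)}(\kappa(\rho)+1).\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:EPI}}

\begin{proof}[Proof of Theorem~\ref{thm:EPI}]
By symmetry assume $K=K(\rho)$, and write $L=L(\rho,\sigma)$. Theorem~\ref{thm:inv} gives $\kappa(\rho)\ge Ke^{-C_0(L+1)}-1$. Since $8e^{1/8}<10$, Theorem~\ref{thm:marg} then gives
\begin{equation}\label{eq:master}
\tfrac12h_2(\theta)-\Gamma_\theta(\rho,\sigma)\le10\exp\left(-\tfrac14\bt Ke^{-C_0(L+1)}\right).
\end{equation}

To prove \eqref{eq:lin}, we may assume $\Gamma_\theta(\rho,\sigma)\le1$. Then $L\le1/\bt$ by \eqref{eq:GL}. So \eqref{eq:lin} holds with $c_\theta=\frac14\bt e^{-C_0(1+1/\bt)}$.

To prove \eqref{eq:EPI}, take $\theta=e^{2H(\rho)}/(e^{2H(\rho)}+e^{2H(\sigma)})$. For this weight the left side of \eqref{eq:master} equals the deficit
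\[
\delta=\tfrac12\log\left(e^{2H(\rho)}+e^{2H(\sigma)}\right)-H(\rho\boxtimes\sigma).
\]
We may assume $\delta>0$. Put $t=|H(\rho)-H(\sigma)|$. Then $L\le t+1$ and $\bt\ge\frac12e^{-2t}$. From \eqref{eq:max} and \eqref{eq:master}, respectively, we obtain
\[
\delta\le e^{-2t},\qquad\delta\le10\exp\left(-c_1Ke^{-(C_0+2)t}\right),\qquad\text{where } c_1=\tfrac18e^{-2C_0}.
\]
Let $c=1/(C_0+2)$. If $e^{(C_0+2)t}\ge\sqrt K$, the first bound gives $\delta\le K^{-c}$. Otherwise the second gives $\delta\le10e^{-c_1\sqrt K}$. In both cases $\delta\le CK^{-c}$ for an absolute constant $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
The lower bounds are \eqref{eq:EPI} and \eqref{eq:max}. For the upper bounds, let $\vec X,\vec Y$ be independent random vectors in $\Z_d^n$. If $\rho$ and $\sigma$ are diagonal with the laws of $\alpha^{-1}\vec X$ and $\beta^{-1}\vec Y$, then $\rho\boxtimes\sigma$ is diagonal with the law of $\vec X+\vec Y$. So it suffices to construct $\vec X,\vec Y$ with entropies $H_1,H_2$ and with a sum of small entropy.

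Assume $H_1\ge H_2$. Write $H_1=k\log d+a$ with $k$ an integer and $0\le a<\log d$, and put $b=H_2-k\log d$. Let the first $k$ coordinates of $\vec X$ be uniform. If $k<n$, let the next coordinate be independent of them with entropy $a$, and let the remaining ones vanish.

If $b\le0$, take $\vec Y$ of entropy $H_2$ supported on the first $k$ coordinates. Then $H(\vec X+\vec Y)=H_1$, which is the required upper bound. This case includes $a=0$, so it proves the last assertion.

If $b>0$, then $k<n$, and the definition of $K$ gives $a\ge K$ and $b\le\log d-K$. Give $\vec Y$ the same form as $\vec X$, with entropy $b$ in coordinate $k+1$. It remains to choose that coordinate of the two vectors.

Let $\zeta_1,\zeta_2$ be independent centered real Gaussians with standard deviations $s_1,s_2$. Let $X,Y$ be the nearest integers to them, and let $\bar X,\bar Y$ be their residues modulo $d$. By continuity we can choose $s_1,s_2>0$ so that $H(\bar X)=a$ and $H(\bar Y)=b$. We use two standard facts \cite{CT}. Rounding to a unit grid gives a Shannon entropy at least equal to the differential entropy. Also, an integer-valued variable $Z$ has $H(Z)\le\frac12\log\big(2\pi e(\Var Z+\frac1{12})\big)$.

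Since $\Var X\le(s_1+\frac12)^2$ and $a\le H(X)$, we have $\sqrt{2\pi e}\,(s_1+1)\ge e^a$. For large $K$ this gives
\begin{equation}\label{eq:s1}
1/s_1=O(e^{-K}),\qquad\sqrt{2\pi e}\,s_1\ge e^a\big(1-O(e^{-K})\big).
\end{equation}
Next, $b\ge h(\zeta_2\bmod d)$, and the density of $\zeta_2\bmod d$ is at most $1/d+1/(\sqrt{2\pi}s_2)$. So $e^K/d\le e^{-b}\le1/d+1/(\sqrt{2\pi}s_2)$, and hence $s_2/d=O(e^{-K})$. The nearest integer $J$ to $\zeta_2/d$ then has $\E|J|\le\E J^2\le4s_2^2/d^2=O(e^{-2K})$. Comparison with a two-sided geometric law gives $H(J)=O(Ke^{-2K})=O(e^{-K})$. Since $h(\zeta_2)\le h(\zeta_2\bmod d)+H(J)$, we get
\begin{equation}\label{eq:s2}
\sqrt{2\pi e}\,s_2\le e^b\big(1+O(e^{-K})\big).
\end{equation}

Finally, $H(X+Y)-H(X)$ is the mutual information between $X+Y$ and $Y$, and it cannot increase under reduction modulo $d$. By \eqref{eq:s1} and \eqref{eq:s2},
\[
H(\bar X+\bar Y)-a\le H(X+Y)-H(X)\le\frac12\log\frac{(s_1+1)^2+(s_2+1)^2}{s_1^2}\le\frac12\log\left(1+e^{2b-2a}\right)+O(e^{-K}).
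\]
Adding $H_1$ gives $H(\vec X+\vec Y)\le\frac12\log(e^{2H_1}+e^{2H_2})+O(e^{-K})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:second}]
Put $\delta=CK(\rho)^{-c}$ and $x_N=\exp\big(2H(\boxtimes^N\rho)-2H(\rho)\big)$. The second input at every step is $\rho$, so \eqref{eq:EPI} gives $x_{N+1}\ge e^{-2\delta}(x_N+1)$. Since $x_0=1$, induction gives $x_N\ge e^{-2N\delta}(N+1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Shannon} C.~E. Shannon, A mathematical theory of communication, Bell Syst. Tech. J. \textbf{27}, 379 and 623 (1948).

\bibitem{Stam} A.~J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, Inf. Control \textbf{2}, 101 (1959).

\bibitem{KS} R. K\"onig and G. Smith, The entropy power inequality for quantum systems, IEEE Trans. Inf. Theory \textbf{60}, 1536 (2014).

\bibitem{DMG} G. De Palma, A. Mari, and V. Giovannetti, A generalization of the entropy power inequality to bosonic quantum systems, Nat. Photonics \textbf{8}, 958 (2014).

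\bibitem{BGJ} K. Bu, W. Gu, and A. Jaffe, Quantum entropy and central limit theorem, arXiv:2302.07841 (2023).

\bibitem{BGJb} K. Bu, W. Gu, and A. Jaffe, Discrete quantum Gaussians and central limit theorem, arXiv:2302.08423 (2023).

\bibitem{BGJc} K. Bu, W. Gu, and A. Jaffe, Quantum Ruzsa divergence to quantify magic, arXiv:2401.14385 (2024).

\bibitem{Goodarzi} M.~M. Goodarzi, Submodularity of entropy under quantum convolution, arXiv:2609.40211 (2026).

\bibitem{ADO} K. Audenaert, N. Datta, and M. Ozols, Entropy power inequalities for qudits, J. Math. Phys. \textbf{57}, 052202 (2016).

\bibitem{Tao} T. Tao, Sumset and inverse sumset theory for Shannon entropy, Combin. Probab. Comput. \textbf{19}, 603 (2010).

\bibitem{HAT} S. Haghighatshoar, E. Abbe, and I.~E. Telatar, A new entropy power inequality for integer-valued random variables, IEEE Trans. Inf. Theory \textbf{60}, 3787 (2014).

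\bibitem{MWW} M. Madiman, L. Wang, and J.~O. Woo, Entropy inequalities for sums in prime cyclic groups, SIAM J. Discrete Math. \textbf{35}, 1628 (2021).

\bibitem{GGK} L. Gavalakis, M.~K. Goh, and I. Kontoyiannis, Entropy lower bounds and sum-product phenomena, arXiv:2604.20233 (2026).

\bibitem{Wang} H. Wang, Sharp high-entropy bounds for sums of independent discrete random variables, arXiv:2609.21459 (2026).

\bibitem{GMT} B. Green, F. Manners, and T. Tao, Sumsets and entropy revisited, arXiv:2306.13403 (2023).

\bibitem{Pollard} J.~M. Pollard, A generalisation of the theorem of Cauchy and Davenport, J. London Math. Soc. (2) \textbf{8}, 460 (1974).

\bibitem{Lev} V.~F. Lev, Linear equations over $\mathbb F_p$ and moments of exponential sums, Duke Math. J. \textbf{107}, 239 (2001).

\bibitem{TV} T. Tao and V.~H. Vu, \emph{Additive Combinatorics} (Cambridge University Press, 2006).

\bibitem{GR} B. Green and I.~Z. Ruzsa, Sets with small sumset and rectification, Bull. London Math. Soc. \textbf{38}, 43 (2006).

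\bibitem{Werner} R. Werner, Quantum harmonic analysis on phase space, J. Math. Phys. \textbf{25}, 1404 (1984).

\bibitem{GNW} D. Gross, S. Nezami, and M. Walter, Schur--Weyl duality for the Clifford group with applications, Commun. Math. Phys. \textbf{385}, 1325 (2021).

\bibitem{AD} S. Arunachalam and A. Dutt, Polynomial-time tolerant testing stabilizer states, arXiv:2408.06289 (2024).

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006), Chapter 8.

\end{thebibliography}

\end{document}
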